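# Randomised Aggregation in Value-Based Argumentation: A $K_{3,3}$ Boundary for Random Dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a value-based argumentation framework each agent ranks a set of values, and her ranking decides which attacks succeed. Lisowski, Doutre and Grandi showed that the resulting graphs cannot in general be aggregated unanimously, independently and justifiably without a dictator. We allow the collective ranking to be drawn by lot and determine, for every framework, all attack probabilities that a unanimous and independent rule can produce. If the graph of conflicts between values has no $K_{3,3}$ minor, for instance if it is planar, then an anonymous rule follows the majority on every attack with probability at least $2/3$, whatever the number of agents. On a block of this graph that has a $K_{3,3}$ minor, every such rule has the attack probabilities of a random dictatorship. If rankings may contain ties and all conflicts between values go both ways, $K_4$ takes the place of $K_{3,3}$. We also prove a randomised counterpart of the Dokow–Holzman theorem for all finite binary domains. With at least three agents, unanimity and independence force the issue probabilities of a random dictatorship exactly when the domain is totally blocked and contains a configuration that we call a knot.

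## 1 Introduction

People who agree on the arguments in a debate may still disagree on which objections succeed, because they care about different things. Bench-Capon's value-based argumentation [5] models this by labelling the arguments of a Dung framework [14] with values. An agent ranks the values and discards every attack that goes from a lower value to a higher one. What remains is her *defeat graph*.

A group that needs a common defeat graph should be able to justify it in the same way, by a ranking of values. Lisowski, Doutre and Grandi [21] showed that this requirement runs into Arrow's theorem, whether the group aggregates graphs or rankings. They left open which classes of frameworks are unaffected, which aggregators suit those classes, and what happens when values may be tied.

For deterministic rules that decide attack by attack, there is little room: one cycle of conflicts between values already creates a dictator on that cycle. The usual remedy is a lottery. The group can draw an agent at random and adopt her graph. This is fair and always justifiable, but it gives a narrow majority hardly more than an even chance. We ask when a group can do anything else, and how much weight it can then give to the majority.

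**Our contribution.** We study unanimous and independent rules that return a lottery over justifiable outcomes. Throughout, rules are compared by the probability they give to each attack or issue.

1. For every value-based framework we describe all such rules (Theorem 5). The description is in terms of the *value graph*, which joins two values when an attack runs between them. For an odd number $n\ge3$ of agents, the largest probability with which a rule can guarantee to follow the majority on each attack is as follows (Corollary 1).

   | Value graph | Best guarantee |
   |---|---|
   | a forest | $1$ |
   | has a cycle, but no $K_{3,3}$ minor | $2/3$ |
   | has a $K_{3,3}$ minor | $1/2+1/(2n)$ |

   The value $2/3$ is attained by an anonymous rule that can be computed in polynomial time. No agent can manipulate it to raise her expected weighted agreement with the outcome.

2. For every finite binary domain and $n\ge 3$, we characterise when random dictatorship is unavoidable (Theorem 3). This covers all finite agendas of judgment aggregation and all graph properties on a finite vertex set. On a totally blocked domain with $m$ issues there is a gap: either random dictatorship is forced, or majorities can be given probability at least $1/2+1/(2m)$ regardless of $n$ (Theorems 1 and 2).

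3. For rankings with ties, in frameworks where all conflicts between values go both ways, we obtain the same table with $K_4$ in place of $K_{3,3}$ (Theorem 6 and Corollary 2).

**Related Work.** The closest results concern lotteries over rankings when *all* pairs of alternatives are compared. Barberà and Sonnenschein [4] showed that coalitional power must then be subadditive. McLennan [23] showed that it must be additive when there are at least six alternatives. Together with the description of the linear ordering polytope on at most five alternatives [13], this gives the case of Theorem 5 in which the value graph is complete. Our theorem shows that the threshold at six reflects the presence of $K_{3,3}$, and that non-additive rules exist with arbitrarily many values.

For deterministic rules on binary domains, Nehring and Puppe [24] identified total blockedness as the condition that forces a dictator among monotonic rules. Dokow and Holzman [12] showed that, without monotonicity, the condition is total blockedness together with non-affineness. We use their propagation argument and their two-agent construction. Opinion pooling on general agendas [10] and probabilistic judgment aggregation [20] differ from our problem in that the inputs are probabilities too. Gibbard's random dictatorship theorem [17] and its versions on restricted domains [7, 16] concern the choice of a single alternative.

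Two ingredients come from polyhedral combinatorics. The first is the extension of the Lucchesi–Younger theorem [22] by Barahona, Fonlupt and Mahjoub [3]. The second is the idea of reaching the centre of a cube by splitting along the components of an auxiliary graph. It comes from the theory of clean clutters (see Abdi, Cornuéjols and Superdock [1] and the references there). We prove the variant we need directly.

In argumentation, Airiau *et al.* [2] and Sadowski and Chudziak [25] study when a family of graphs can be explained by values. Collective rationality for graphs and for argumentation semantics is studied in [15, 8]. For background on social choice see [6].

**Paper structure.** Section 2 introduces the model and the axioms. Section 3 identifies what forces random dictatorship. Section 4 constructs other rules in the remaining cases and proves the two characterisations. Section 5 treats ties, and Section 6 concludes.

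## 2 The setting

All sets of arguments, values, issues and agents are finite. The set of agents is $N=\{1,\dots,n\}$.

**Definition 1.** A *value-based argumentation framework* (VAF) is a tuple $\langle A,\to,V,val\rangle$, where $\to$ is an attack relation on the arguments $A$ and $val:A\to V$ assigns values. An *audience* is a linear order $\succ$ on $V$. Its *defeat graph* keeps an attack $a\to b$ unless $val(b)\succ val(a)$.

**Definition 2.** The *value graph* of a VAF is the simple graph $G$ on $V$ in which distinct values $u,v$ are adjacent if some attack, in either direction, joins an argument of value $u$ to one of value $v$.

We assume that $G$ has an edge and we ignore isolated vertices. Each block of $G$ is then a single edge or a 2-connected graph.

**Example 1.** The debate on diesel cars in [2, 21] involves environmental responsibility (ER), social fairness (SF), economic viability (EV) and infrastructure efficiency (IE). In the version of [21], all pairs except SF and IE are adjacent in the value graph. Consider five experts:

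- two with EV $\succ$ IE $\succ$ SF $\succ$ ER;
- two with SF $\succ$ ER $\succ$ EV $\succ$ IE;
- one with ER $\succ$ EV $\succ$ IE $\succ$ SF.

Majorities prefer EV to SF, SF to ER and ER to EV. So no audience justifies the graph obtained by a majority vote on each attack.

### 2.1 Binary domains

It is convenient to treat defeat graphs as a case of a more general notion.

**Definition 3.** A *domain* is a set $X\subseteq\{0,1\}^E$, where $E$ is a set of $m\ge1$ *issues*, each of which takes both values on $X$. The *literals* are $e$ and $\neg e$ for $e\in E$. For a set $Y$ of literals, $X_Y$ is the set of points of $X$ that satisfy all of $Y$, and $Y$ is *consistent* if $X_Y\neq\emptyset$.

By a *minimal inconsistent set* we mean one that is not of the form $\{e,\neg e\}$. Every $0/1$ vector outside $X$ satisfies all literals of some such set. For $y\in[0,1]^E$ we write $y(e)=y_e$ and $y(\neg e)=1-y_e$.

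Let $X(G)$ be the domain of acyclic orientations of $G$. Its issues are the edges, and its literals are the arcs.

**Observation 1.** *The defeat graphs of a VAF correspond bijectively to the points of $X(G)$. A set of arcs is consistent iff it contains no directed cycle.*

Indeed, an attack within a value is always kept, and an attack from value $u$ to another value $v$ is kept iff $u\succ v$. Moreover, every acyclic set of arcs extends to a linear order.

### 2.2 Aggregation axioms

A *lottery rule* $F$ maps each profile $\mathbf x\in X^n$ to a probability distribution on $X$. For a VAF, this means that the outcome is justified by an audience however the lottery falls. The rule reads only the defeat graphs, so it does not matter which audiences lie behind them. Let $N^\ell_{\mathbf x}$ be the set of agents whose report satisfies the literal $\ell$.

**Definition 4.** A lottery rule $F$ is:

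- *unanimous* if $F(x,\dots,x)$ returns $x$ with certainty;
- *independent* if, for each literal $\ell$, the probability that the outcome satisfies $\ell$ is a function $\mu_\ell(N^\ell_{\mathbf x})$ of its supporters;
- *monotonic* if, in addition, each $\mu_\ell$ is monotone under inclusion;
- *anonymous* if permuting the agents does not change the lottery;
- *Arrovian* if it is unanimous and independent.

An Arrovian rule *acts as a random dictatorship* if there are weights $w_i\ge0$ with sum $1$ such that $\mu_\ell(S)=\sum_{i\in S}w_i$ for all $\ell$ and $S$.

The last notion concerns only the probabilities of single issues, not their correlations. We call the functions $\mu_\ell:2^N\to[0,1]$ the *powers* of $F$. For an Arrovian rule they satisfy
$$\mu_\ell(N)=1,\qquad \mu_\ell(S)+\mu_{\neg\ell}(N\setminus S)=1. \tag{1}$$
Since the means of lotteries on $X$ form the convex hull of $X$, we have the following.

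**Observation 2.** *A family $(\mu_\ell)$ satisfying (1) is realised by an Arrovian rule iff, for every profile $\mathbf x$, the vector given by $y(\ell)=\mu_\ell(N^\ell_{\mathbf x})$ lies in $\operatorname{conv}X$. If the powers depend only on coalition sizes, the rule can be made anonymous by choosing the lottery as a function of $y$.*

Independence also has a strategic justification. Suppose that an agent puts nonnegative weights on the issues, and that her utility is the total weight of the issues on which the outcome agrees with her. Call $F$ *strategyproof* if misreporting never raises her expected utility, whatever the weights. The argument of Dietrich and List [9] carries over to lotteries.

**Proposition 1.** *A lottery rule is strategyproof iff it is independent and monotonic.*

*Proof.* Under an independent and monotonic rule, a truthful report maximises the probability of agreement on each issue separately.

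Conversely, fix the other reports and put all weight on the issue of $\ell$. By strategyproofness, every report satisfying $\ell$ maximises the probability of $\ell$, and every report satisfying $\neg\ell$ minimises it. So this probability depends on the agent's report only through her position on $\ell$, and it does so monotonically. Changing the reports one at a time gives the claim. ∎

### 2.3 Power functions

We say that a rule *realises* $\mu$ if all its powers are equal to $\mu$.

**Definition 5.** A *power function* is a map $\mu:2^N\to[0,1]$ with $\mu(N)=1$ and $\mu(S)+\mu(N\setminus S)=1$. It is *subadditive* if it is monotone and
$$\mu(S_1)+\mu(S_2)+\mu(S_3)\ge1 \tag{2}$$
for every partition of $N$ into three possibly empty parts. It is *additive* if equality always holds in (2).

Inequality (2) says that $\mu(S_1\cup S_2)\le\mu(S_1)+\mu(S_2)$. Hence the additive power functions are those of random dictatorships. For a subadditive $\mu$, monotonicity gives $\mu(S)\le\sum_j\mu(S_j)$ whenever $S\subseteq\bigcup_jS_j$.

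For $0\le\delta\le1/2$, define $\mu^\delta(\emptyset)=0$, $\mu^\delta(N)=1$ and, for all other $S$,
$$\mu^\delta(S)=\begin{cases}1/2-\delta&\text{if }|S|<n/2,\\ 1/2&\text{if }|S|=n/2,\\ 1/2+\delta&\text{if }|S|>n/2.\end{cases}$$
This is a monotone power function. For $\delta\le1/6$ it is subadditive: the sum in (2) is $1$ if a part is empty, and otherwise each term is at least $1/3$. We call a rule realising $\mu^{1/6}$ a *two-thirds rule*.

**Example 2.** In Example 1, draw one of the three distinct audiences uniformly. Each of the three groups is a minority and any two form a majority. So this lottery has the probabilities of a two-thirds rule. Drawing an expert uniformly would give the majority for EV over SF only probability $3/5$.

## 3 Impossibility Results

We first find a condition that forces random dictatorship on an arbitrary domain, and then locate it in value graphs.

### 3.1 General domains

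**Definition 6** ([24, 12]). Write $\ell\vdash^*\ell'$ if $\ell$ and $\neg\ell'$ are distinct members of a minimal inconsistent set. A domain is *totally blocked* if the digraph $\vdash^*$ on its literals is strongly connected.

The next lemma adapts the standard arguments of [4, 12, 24].

**Lemma 1.** *On a totally blocked domain, every Arrovian rule realises a single power function, and this function satisfies (2).*

*Proof.* Let $\ell\vdash^*\ell'$ be witnessed by $M$, and let $S\subseteq N$. Let the agents in $S$ report a point satisfying $M\setminus\{\neg\ell'\}$, and the others a point satisfying $M\setminus\{\ell\}$. Both $\ell$ and $\ell'$ are then supported exactly by $S$. The literals of $M\setminus\{\ell,\neg\ell'\}$ are supported by everyone, so they hold with probability one. Hence $\ell$ implies $\ell'$ in the outcome, and $\mu_\ell(S)\le\mu_{\ell'}(S)$. By total blockedness all powers equal one function $\mu$, which is a power function by (1).

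Some minimal inconsistent set $M$ contains three distinct literals $\ell_1,\ell_2,\ell_3$. Otherwise $\vdash^*$ would imply ordinary entailment, and a literal would entail its own negation. Given a partition $S_1,S_2,S_3$, let the agents in $S_j$ report a point satisfying $M\setminus\{\ell_j\}$. Then $\neg\ell_j$ is supported exactly by $S_j$, and the rest of $M$ is supported by everyone. The outcome must satisfy some $\neg\ell_j$, which gives (2). ∎

To obtain the reverse inequality we need a second condition. Let $Y$ be consistent. A literal is *open under $Y$* if both it and its negation hold somewhere in $X_Y$. We say that $\ell$ *entails $\ell'$ under $Y$* if every point of $X_Y$ satisfying $\ell$ satisfies $\ell'$.

**Definition 7.** The *entailment graph* of $Y$ is the undirected graph on the literals open under $Y$ in which two literals are adjacent if one entails the other under $Y$. A nonempty set $W$ of its vertices is *linked under $Y$* if it induces a connected subgraph. The pair $(Y,W)$ is a *knot* if $W$ is linked under $Y$ and $Y\cup W$ is inconsistent.

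The simplest knots come from three mutually exclusive possibilities.

**Observation 3.** *Suppose that each of $\ell_1,\ell_2,\ell_3$ is consistent with $Y$, but no two of them are jointly consistent with $Y$. Then $(Y,\{\ell_1,\neg\ell_2,\ell_3\})$ is a knot.*

Indeed, all three literals are open, and both $\ell_1$ and $\ell_3$ entail $\neg\ell_2$.

Let the *centre* $c_Y\in[0,1]^E$ be equal to $1/2$ on the issues open under $Y$, and to the value forced by $Y$ on the others.

**Lemma 2.** *If $(Y,W)$ is a knot, then $c_Y\notin\operatorname{conv}X_Y$.*

*Proof.* Suppose that a lottery on $X_Y$ has mean $c_Y$. If one open literal entails another, they define nested events of probability $1/2$, so they coincide almost surely. As $W$ is linked, all its literals then hold together with probability $1/2$. This contradicts the inconsistency of $Y\cup W$. ∎

We now show that any failure of additivity can be amplified, by applying the rule to its own outputs, until it produces the centre.

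**Theorem 1.** *On a totally blocked domain with a knot, every Arrovian rule acts as a random dictatorship.*

*Proof.* Let $(Y,W)$ be a knot, and let $F$ realise $\mu$ as in Lemma 1. If $\mu$ is not additive, there is a partition with $\sum_j\mu(S_j)=1+t$ and $0<t\le2$.

Take any lottery on $X_Y$, with mean $y$. Draw three points from it independently, let the agents in $S_j$ report the $j$-th point, and draw an outcome from $F$. By (1) the outcome lies in $X_Y$. The three unions of two parts have total power $2-t$. So a literal $\ell$ with $y(\ell)=q$ holds in the outcome with probability
$$g(q)=q^3+(2-t)\,q^2(1-q)+(1+t)\,q(1-q)^2=q+t\,q(1-q)(1-2q).$$
Thus applying $g$ to each coordinate maps $\operatorname{conv}X_Y$ into itself. Now
$$g(q)-\tfrac12=\bigl(q-\tfrac12\bigr)\bigl(1-2t\,q(1-q)\bigr).$$
For $0<q<1$ the last factor lies in $[0,1)$, and it decreases as $q$ approaches $1/2$. Hence the iterates of any such $q$ converge to $1/2$, while $0$ and $1$ are fixed.

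Start from the uniform lottery on $X_Y$. The iterated means converge to $c_Y$, so $c_Y$ lies in the closed set $\operatorname{conv}X_Y$. This contradicts Lemma 2. ∎

### 3.2 Value graphs

Let us check the two conditions for acyclic orientations.

**Lemma 3.** *If $G$ is 2-connected, then $X(G)$ is totally blocked, and every Arrovian rule on it realises a subadditive power function.*

*Proof.* Fix a cycle of $G$ and a direction along it. Its forward arcs form a minimal inconsistent set, and so do its backward arcs. Hence $\ell\vdash^*\ell'$ whenever $\ell$ and $\ell'$ lie on different edges of the cycle and have opposite directions. The cycle has at least three edges, so two steps lead from a literal to any literal of the same direction. A third step reaches any literal of the opposite direction. Any two edges of $G$ lie on a common cycle, so $X(G)$ is totally blocked.

By Lemma 1 it remains to prove monotonicity. Let $S\subseteq T$, and let $\ell_1,\dots,\ell_k$ be a directed cycle with $k\ge3$. Let everyone report $\ell_3,\dots,\ell_k$. In addition, let

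- the agents in $S$ report $\ell_1$ and $\neg\ell_2$;
- those in $T\setminus S$ report $\neg\ell_1$ and $\neg\ell_2$;
- those outside $T$ report $\neg\ell_1$ and $\ell_2$.

Each of these sets of arcs is acyclic, so it extends to a point of $X(G)$. In the outcome, $\ell_1$ implies $\neg\ell_2$. These literals are supported by $S$ and $T$ respectively, so $\mu(S)\le\mu(T)$. ∎

The knot we need is a subdivision of a classical six-point configuration, the 3-fence [18].

**Proposition 2.** *If $G$ has a $K_{3,3}$ minor, then $X(G)$ has a knot.*

*Proof.* Since $K_{3,3}$ is cubic, $G$ contains a subdivision of it. Let the branch vertices be $u_1,u_2,u_3$ and $v_1,v_2,v_3$. Direct the path between $u_i$ and $v_i$ towards $v_i$, and choose one arc $\ell_i$ on it. For $i\ne j$, direct the path between $v_i$ and $u_j$ towards $u_j$. Let $Y$ consist of all these arcs except $\ell_1,\ell_2,\ell_3$.

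A directed cycle in the subdivision uses at least two of the paths from $u_i$ to $v_i$. So each $Y\cup\{\ell_i\}$ is acyclic. For $i\neq j$, the set $Y\cup\{\ell_i,\ell_j\}$ contains a directed cycle through $u_i,v_i,u_j,v_j$. Observation 3 applies. ∎

## 4 Lotteries beyond random dictatorship

We now show that the obstructions of Section 3 are the only ones.

### 4.1 General domains

Call a set $W$ of open literals *closed under $Y$* if it contains every open literal that one of its members entails under $Y$. Write $\neg W=\{\neg w:w\in W\}$. In the absence of knots, adopting a linked and closed set decides nothing else.

**Lemma 4.** *Let $X$ have no knot, and let $W$ be linked and closed under $Y$. Then $Y\cup W$ is consistent, and every literal that is open under $Y$ and lies outside $W\cup\neg W$ is open under $Y\cup W$.*

*Proof.* Consistency holds because $(Y,W)$ is not a knot. Let $\ell$ be open under $Y$ and outside $W\cup\neg W$. The same is true of $\neg\ell$, so it suffices to show that $Y\cup W\cup\{\ell\}$ is consistent.

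If $\ell$ entails a member of $W$ under $Y$, then $W\cup\{\ell\}$ is linked under $Y$. The claim follows because there is no knot.

Suppose that $\ell$ entails no member of $W$. It does not entail $\neg w$ for any $w\in W$ either, since then $w$ would entail $\neg\ell$, and closedness would give $\neg\ell\in W$. So every member of $W$ is open under $Y\cup\{\ell\}$. Entailments under $Y$ persist under $Y\cup\{\ell\}$, so $W$ is linked under $Y\cup\{\ell\}$. Again the claim follows because there is no knot. ∎

**Theorem 2.** *Let $X$ be a domain with $m$ issues and no knot. For every $n$ and every $0\le\delta\le1/(2m)$, an anonymous and strategyproof Arrovian rule realises $\mu^\delta$.*

*Proof.* We first show that $c_Y\in\operatorname{conv}X$ for every consistent $Y$, by induction on the number of open issues. If there is none, $c_Y$ is the only point of $X_Y$. Otherwise let $W$ be a component of the entailment graph of $Y$. By contraposition, $\neg W$ is a component too. Both are linked and closed, so Lemma 4 gives
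$$c_Y=\tfrac12c_{Y\cup W}+\tfrac12c_{Y\cup\neg W},$$
and the induction hypothesis applies to both terms.

Now fix a profile, and let $Y$ be the set of literals supported by everyone. All reports lie in $X_Y$, so the open issues are exactly the disputed ones. Let $T$ be the set of open literals supported by a strict majority. It is closed under $Y$, since a supporter of $\ell$ supports everything that $\ell$ entails under $Y$. It contains at most one literal of each issue.

Let $W_1,\dots,W_r$ be the components of the subgraph that $T$ induces in the entailment graph. Each is linked and closed, and $r\le m$. Hence
$$y=(1-2\delta r)\,c_Y+2\delta\sum_{j=1}^r c_{Y\cup W_j}$$
lies in $\operatorname{conv}X$. By Lemma 4, $c_{Y\cup W_j}$ gives the value $1$ to the literals of $W_j$ and agrees with $c_Y$ on all other issues. So $y$ equals $1$ on $Y$, $1/2+\delta$ on $T$, and $1/2$ on tied issues. Observation 2 and Proposition 1 complete the proof. ∎

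The bound $1/(2m)$ is sharp for infinitely many $m$. Take as issues the $m=2^k-1$ nonzero vectors $a\in\mathbb F_2^k$, with $k\ge2$, and let $X=\{(a\cdot z)_a:z\in\mathbb F_2^k\}$. Every nonempty $X_Y$ is an affine space, so its uniform lottery has mean $c_Y$, and by Lemma 2 there is no knot. If all nonzero $z$ are reported equally often, every issue has a strict majority for $1$. But no point has more than $(m+1)/2$ ones, so some issue gets probability at most $1/2+1/(2m)$.

We can now state the general characterisation.

**Theorem 3.** *For a domain $X$ and $n\ge3$, the following are equivalent.*

1. *Every Arrovian lottery rule acts as a random dictatorship.*
2. *Every unanimous and strategyproof lottery rule acts as a random dictatorship.*
3. *$X$ is totally blocked and has a knot.*

*Proof.* Statement 3 implies statement 1 by Theorem 1, and 1 implies 2 by Proposition 1. Suppose that 3 fails. If $X$ has no knot, Theorem 2 realises $\mu^0$. This function gives power $1/2$ to each of at least three agents, so it is not additive.

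If $X$ is not totally blocked, we use the construction of [12, 24]. Take a nonempty proper set $K$ of literals that is closed under $\vdash^*$. Where agents 1 and 2 agree, follow them. Where agent 1 reports $\ell$ and agent 2 reports $\neg\ell$, adopt $\ell$ iff $\ell\in K$.

Suppose that the outcome satisfies all of a minimal inconsistent set $M$. Agent 2 rejects some $\ell\in M$. As $\ell$ was adopted, agent 1 accepts it and $\ell\in K$. Agent 1 rejects some $\ell'\in M$, so $\ell'\neq\ell$. As $\ell'$ was adopted, $\neg\ell'\notin K$. But $\ell\vdash^*\neg\ell'$, a contradiction. So the outcome lies in $X$.

This rule is unanimous, independent and monotonic. It does not act as a random dictatorship, because $\mu_\ell(\{1\})$ is $1$ for $\ell\in K$ and $0$ for $\ell\notin K$. ∎

In particular, among the domains on which the Dokow–Holzman theorem forces a dictator, lotteries offer more than a random choice of dictator exactly when there is no knot.

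### 4.2 Value graphs

For value graphs we can go well beyond Theorem 2, using the following result.

**Theorem 4** (Barahona, Fonlupt and Mahjoub [3]). *Let $D$ be a digraph whose underlying graph has no $K_{3,3}$ minor. A vector $y$ with entries in $[0,1]$, indexed by the arcs of $D$, is a convex combination of incidence vectors of acyclic sets of arcs iff $\sum_{\ell\in C}y(\ell)\le|C|-1$ for every directed cycle $C$.*

We apply it to digraphs with pairs of opposite arcs. This case reduces to the one without such pairs: subdivide every arc and give its second half the value $1$. The subdivision creates no $K_{3,3}$ minor.

**Theorem 5.** *Consider a VAF with value graph $G$. A family $(\mu_\ell)$ satisfying (1) is realised by an Arrovian rule on its defeat graphs iff the following holds for every 2-connected block $B$ of $G$:*

- *if $B$ has no $K_{3,3}$ minor, the literals of $B$ share one subadditive power function;*
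- *if $B$ has a $K_{3,3}$ minor, the literals of $B$ share one additive power function.*

*In particular, if $G$ has no $K_{3,3}$ minor, there is an anonymous and strategyproof two-thirds rule. Its lottery can be computed in polynomial time.*

*Proof.* Every cycle lies within a block. So $X(G)$ is the product of the domains $X(B)$, and its convex hull is the product of their convex hulls. By Observation 2 we may treat the blocks separately. A single edge imposes nothing beyond (1).

For a 2-connected block, necessity follows from Lemma 3, Proposition 2 and Theorem 1. An additive function is realised by a random dictatorship.

It remains to realise a subadditive $\mu$ on a block $B$ with no $K_{3,3}$ minor. Let $D$ contain both arcs of every edge of $B$. Fix a profile and put $y(\ell)=\mu(N^\ell_{\mathbf x})$. If $C$ is a directed cycle of $D$, every agent rejects one of its arcs. So the sets $N^{\neg\ell}_{\mathbf x}$ for $\ell\in C$ cover $N$, and
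$$\sum_{\ell\in C}\bigl(1-y(\ell)\bigr)=\sum_{\ell\in C}\mu\bigl(N^{\neg\ell}_{\mathbf x}\bigr)\ge1 .$$
By Theorem 4, $y$ is the mean of a lottery on acyclic sets of arcs. Such a set contains at most one of $\ell$ and $\neg\ell$. Since $y(\ell)+y(\neg\ell)=1$, it almost surely contains exactly one. The lottery is therefore supported on acyclic orientations, as required.

For the last assertion take $\mu=\mu^{1/6}$ on every block. A violated inequality of Theorem 4 can be found in polynomial time by computing a shortest directed cycle for the lengths $1-y(\ell)$. The algorithmic form of Carathéodory's theorem [19] then writes $y$ as a convex combination of vertices in polynomial time. ∎

Under a two-thirds rule, the probability of keeping an attack depends only on how many agents keep it. The labelling by values is needed only to correlate the decisions. A topological ordering of the drawn orientation supplies the audience that justifies them.

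Randomisation is essential here. If a subadditive power function takes only the values $0$ and $1$, then some singleton has power $1$, and that agent is a dictator. So a deterministic Arrovian rule has a dictator on each 2-connected block.

The *majority guarantee* of a rule is the smallest probability it gives, over all profiles, to a literal supported by a strict majority.

**Corollary 1.** *Let $n\ge3$ be odd. The largest majority guarantee of an Arrovian rule on the defeat graphs of a VAF with value graph $G$ is:*

- *$1$ if $G$ is a forest;*
- *$2/3$ if $G$ has a cycle but no $K_{3,3}$ minor;*
- *$(n+1)/(2n)$ if $G$ has a $K_{3,3}$ minor.*

*Each value is attained by an anonymous and strategyproof rule. In the second case, every optimal rule has the power function $\mu^{1/6}$ on each 2-connected block.*

*Proof.* The three values are attained by majority voting, a two-thirds rule and the uniform random dictatorship.

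Suppose that a rule has guarantee at least $2/3$, and let $\mu$ be its power function on a 2-connected block. Every minority has power at most $1/3$. For an agent $i$, split the other agents into two equal parts. Both are minorities, so (2) gives $\mu(\{i\})\ge1/3$. By monotonicity, every nonempty minority has power exactly $1/3$. Hence $\mu=\mu^{1/6}$, and the guarantee is exactly $2/3$.

A $K_{3,3}$ minor lies within one block, and the power function of that block is additive. The $(n+1)/2$ agents of smallest weight have total weight at most $(n+1)/(2n)$. ∎

The uniqueness statement also shows the price of the guarantee $2/3$: on a 2-connected block, a lone dissenter must prevail with probability $1/3$.

## 5 Audiences with ties

Let individual and collective audiences now be weak orders $\succeq$. As before, an attack is kept unless its target has a strictly higher value. Call a VAF *reciprocal* if, for every edge $uv$ of its value graph, there is an attack from value $u$ to value $v$ and one from $v$ to $u$.

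The defeat graphs of a reciprocal VAF form a domain $X^=(G)$ with two issues for each edge, $u\succeq v$ and $v\succeq u$. Their negations are the strict literals $v\succ u$ and $u\succ v$. Independence is still required attack by attack. If we draw literals as arcs, a set of literals is inconsistent iff it contains a directed cycle with at least one strict arc.

We start with three values.

**Lemma 5.** *Suppose that numbers $s(u,v)\ge0$, for distinct elements of a three-element set, satisfy $s(u,v)+s(v,u)\le1$ and $s(u,w)\le s(u,v)+s(v,w)$. Then some random weak order has $\Pr[u\succ v]=s(u,v)$ for all $u\neq v$.*

*Proof.* Direct the triangle cyclically. Let $p_j$ and $q_j$ be the values of $s$ along and against its $j$-th edge. The assumptions read
$$p_j+q_j\le1,\qquad q_j\le\sum_{k\ne j}p_k,\qquad p_j\le\sum_{k\ne j}q_k.$$
Weak orders correspond to the sign vectors in $\{+,0,-\}^3$ that are zero or contain both signs. Put $t=\max_j(p_j+q_j)\le 1$.

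Consider a network with three sources of capacities $p_j$ and three sinks of capacities $q_k$, and an unbounded arc from source $j$ to sink $k$ whenever $j\ne k$. A finite cut contains all sources, or all sinks, or all sources and sinks of index other than some $j$. Its capacity is thus at least one of
$$\sum_kp_k,\qquad \sum_kq_k,\qquad \sum_{k\ne j}(p_k+q_k).$$
By the assumptions, each of these is at least $t$. So there is a flow $(z_{jk})$ of value $t$.

Partition $[0,t)$ into intervals of lengths $z_{jk}$. On the interval of $(j,k)$, give edge $j$ the sign $+$ and edge $k$ the sign $-$. Edge $j$ now has sign $+$ on measure at most $p_j$ and sign $-$ on measure at most $q_j$. Since $p_j+q_j\le t$, its unassigned part of $[0,t)$ is large enough to bring these measures up to $p_j$ and $q_j$. Assign $0$ everywhere else in $[0,1)$.

Every point of $[0,t)$ carries both signs, and every other point carries the zero vector. A uniform point of $[0,1)$ gives the required weak order. ∎

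**Theorem 6.** *Consider a reciprocal VAF with a 2-connected value graph $G$, and allow audiences with ties. Every Arrovian rule realises a single power function. The functions realised are exactly the subadditive ones if $G$ has no $K_4$ minor, and exactly the additive ones otherwise.*

*Proof.* Two literals of the same direction on different edges of a cycle lie in a common minimal inconsistent set: complete the cycle with strict literals. So the proof of Lemma 3 shows that $X^=(G)$ is totally blocked. The monotonicity argument there also applies, with strict $\ell_1,\dots,\ell_k$ and linear audiences. Hence every Arrovian rule realises a subadditive power function.

Suppose that $G$ has a $K_4$ minor, and hence a subdivision of $K_4$. Let $Y$ tie the two ends of all but one edge on each of its six paths. This leaves four classes $a,b,c,d$ of tied values, with one remaining edge between any two. Add to $Y$ the literals
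$$a\succeq b,\qquad b\succeq c,\qquad c\succeq d,\qquad a\succ d.$$
The literals $c\succeq a$, $d\succeq b$ and $b\succ c$ are each consistent with $Y$. This is witnessed respectively by
$$a\sim b\sim c\succ d,\qquad a\succ b\sim c\sim d,\qquad a\succ b\succ c\succ d.$$
Given $Y$, each of the first two literals forces $b\sim c$ and so excludes the third. Together they force $a\sim d$, which $Y$ excludes. By Observation 3 there is a knot, and Theorem 1 gives additivity. Conversely, random dictatorships realise all additive functions.

Suppose now that $G$ has no $K_4$ minor, and let $\mu$ be subadditive. Then $G$ is a spanning subgraph of a graph $H$ built from a triangle by repeatedly adding a vertex adjacent to the two ends of an existing edge [11, Section 7.3]. Given a profile, choose an audience $\succeq_i$ behind each report and put $s(u,v)=\mu(\{i:u\succ_iv\})$.

Monotonicity gives $s(u,v)+s(v,u)\le1$. An agent with $u\succ_iw$ has $u\succ_iv$ or $v\succ_iw$, so $s(u,w)\le s(u,v)+s(v,w)$. Lemma 5 therefore provides a lottery on each triangle of $H$.

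Draw a weak order on the first triangle. When a vertex $w$ is added to an edge $uv$, draw from the lottery of the triangle $uvw$, conditioned on the relation already drawn between $u$ and $v$. Insert $w$ into the current weak order in a position that agrees with this draw. The three possible relations between $u$ and $v$ have probabilities $s(u,v)$, $s(v,u)$ and $1-s(u,v)-s(v,u)$ in both lotteries. So the conditioning is well defined and the new triangle has its prescribed distribution.

In the final weak order, $u\succ v$ has probability $s(u,v)$ for every edge $uv$ of $G$. These probabilities depend only on the reported defeat graphs, and they are those prescribed by $\mu$. The weak literals are the negations of the strict ones, so the rule realises $\mu$. ∎

**Corollary 2.** *For reciprocal VAFs and audiences with ties, Corollary 1 holds with $K_4$ in place of $K_{3,3}$.*

*Proof.* The domain is again a product over blocks. On a single edge the only constraint is that $u\succ v$ and $v\succ u$ exclude each other, so every monotone power function is realised there. The proof of Corollary 1 now applies, with Theorem 6 in place of Theorem 5. ∎

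The value graph of Example 1 has no $K_4$ minor. A two-thirds rule therefore exists for that debate, and also for any reciprocal debate with the same value graph in which ties are allowed.

## 6 Conclusion and Perspectives

We have determined the attack probabilities of all unanimous and independent lottery rules for every value-based framework with linear audiences. A 2-connected value graph admits either every subadditive distribution of power or only the additive ones, and a $K_{3,3}$ minor decides which. For all planar value graphs, of any size, this gives a rule that is anonymous, strategyproof and always justifiable, and that follows each majority with probability at least $2/3$. On arbitrary binary domains with at least three agents, total blockedness and knots together account for every case in which random dictatorship is unavoidable.

Two questions remain open. First, Theorem 3 applies to tied audiences with one-way conflicts, and to arguments with several values, but we have no description by excluded minors in those cases. Second, our results fix the probabilities of single attacks, whereas the acceptance of an argument depends on their correlations. It would be useful to know which guarantees on accepted arguments can be obtained by choosing among the lotteries with given attack probabilities.
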